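# Optimal Non-Adaptive Ranking: Chebyshev Distortion and Unresolved Pairs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the ranking of $n$ randomly ordered items from $Rn$ pairwise comparisons that are all chosen in advance, and we optimize over every choice of pairs. For the Chebyshev metric, we find the least average distortion up to a factor $1+o(1)$ when $R\to\infty$ and $R=o(n)$. With correct answers it is $\frac{n}{2R}\min\{\ln R,\frac12\ln n\}$. We also find it when answers are wrong independently with a fixed probability $\theta<1/2$, provided that $R/\ln n\to\infty$. The optimum is attained either by shared pivots or by essentially uniform sampling, and pivots can win only if $\theta<0.0104\ldots$. For correct answers and integer $R=o(n)$, we show that the least expected number of unresolved pairs is asymptotic to $n^2/(R+2)$. In that setting we bound the Kendall $\tau$-distortion within a factor of four. We also deduce that sorting in two rounds takes $(2+o(1))n^{3/2}$ comparisons on average.

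## I. Introduction

Comparisons are often collected in a single batch, as in a survey or a tournament with a fixed schedule. When the batch cannot contain every pair, one must decide which pairs to include, and the ranking inferred from them is only approximate.

Farnoud, Schwartz, and Bruck [1] asked how the distortion of a ranking depends on the number $m=Rn$ of comparisons. They bounded it through rate-distortion theory, in the Kendall $\tau$-metric and the Chebyshev metric (see also [2], [3]). Such bounds apply to arbitrary binary questions, and they allow the distortion to decay exponentially in $R$. Comparisons chosen in advance achieve far less, so their optimal performance has to be found by other means.

Earlier results on non-adaptive comparisons mostly concern orders of magnitude. The number of pairs that an adversary can leave unresolved is studied in [4]–[6]. The average cost of sorting in two rounds is $\Theta(n^{3/2})$ [7], [8]. When every pair is compared once with noise, the optimal Chebyshev distortion is $\Theta(\log n)$ [9], [10]. For uniformly sampled noisy comparisons, Mao, Weed, and Rigollet [11] show that the Kendall $\tau$-distortion is $\Theta(n^2/R)$, and they attain Chebyshev distortion $O((n/R)\log n\log\log n)$. Estimation on fixed comparison graphs is considered in [12].

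In this work we optimize over all comparison graphs and obtain leading constants. Suppose that each answer is wrong independently with a fixed probability $\theta\in[0,1/2)$, and let $z=2\sqrt{\theta(1-\theta)}$. Assume that $R\to\infty$ and $R=o(n)$, and that $R/\ln n\to\infty$ if $\theta>0$. Our main result, Theorem 13, is that the least average Chebyshev distortion is asymptotic to

$$
\frac{n}{2R}\,\min\left\{\frac{\ln n}{2(1-z)},\ \inf_{0<\rho\le1}\frac{\rho\ln n+(1-\rho)\ln R}{1-z^\rho}\right\}.
$$

The two terms reflect competing advantages. Under uniform sampling, each comparison helps to locate both of its items. A comparison with a shared pivot helps only one item, but sharing gives rare bad configurations fewer chances to occur. With correct answers, pivots are optimal below $m=n^{3/2}$ and sampling is optimal above it. Uniform sampling can be worse than the optimum by an unbounded factor.

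For correct answers we also determine asymptotically the least expected number of unresolved pairs, at every integer rate $R=o(n)$. This gives the leading constant for two-round sorting. For the Kendall $\tau$-distortion of a complete ranking our bounds differ by a factor of up to four, and we leave that constant open.

Section II introduces the model. Section III gives non-asymptotic bounds that hold for every comparison graph. Section IV treats unresolved pairs and the Kendall $\tau$-metric, and Section V treats the Chebyshev metric.

## II. Preliminaries and Definitions

Let $[n]=\{1,\dots,n\}$ be the set of items. They have independent values $x_1,\dots,x_n$, uniform in $[0,1]$, and $\pi(v)$ is the rank of $x_v$. Thus $\pi$ is a uniform permutation. The Kendall $\tau$-distance $\mathsf d_{\mathsf K}(\pi,\sigma)$ counts the pairs that $\pi$ and $\sigma$ order differently. The Chebyshev distance is $\mathsf d_{\mathsf C}(\pi,\sigma)=\max_v|\pi(v)-\sigma(v)|$.

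A *design* is a loopless multigraph on $[n]$ with at most $m=Rn$ edges. Each edge reports the order of its endpoints, and is wrong independently with a known probability $\theta\in[0,1/2)$. A *scheme* is a design together with a decoder that maps the answers to a permutation $\sigma$. We write $D_{\mathsf K}(n,m)$ and $D_{\mathsf C}(n,m)$ for the least expected distance between $\pi$ and $\sigma$ over all schemes.

Randomization does not reduce these quantities, since the random bits can be fixed. Conversely, relabeling the items at random makes a scheme perform equally on every $\pi$. Hence they are also the minimax distortions of randomized schemes.

When $\theta=0$, a pair is *unresolved* if both of its orders are consistent with the answers. Equivalently, no path of increasing values joins the two items in the design. Let $U(n,m)$ be the least expected number of unresolved pairs.

With $z=2\sqrt{\theta(1-\theta)}$ and the convention $0^0=1$, define

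$$
\Lambda_{\mathsf S}=\frac{\ln n}{2(1-z)},\qquad
\Lambda_{\mathsf P}=\inf_{0<\rho\le1}\frac{\rho\ln n+(1-\rho)\ln R}{1-z^\rho},
$$

and put $D_{\mathsf S}=n\Lambda_{\mathsf S}/(2R)$ and $D_{\mathsf P}=n\Lambda_{\mathsf P}/(2R)$. The subscripts stand for sampling and pivots. For $1\le R\le n$ we have $\ln R\le\Lambda_{\mathsf P}\le 2\Lambda_{\mathsf S}$, and $\Lambda_{\mathsf P}=\ln R$ if $\theta=0$.

In Section V, $\theta$ is fixed, $n\to\infty$, and

$$
R\to\infty,\qquad R=o(n),\qquad R/\ln n\to\infty\ \text{ if }\theta>0. \tag{1}
$$

These conditions imply

$$
\Lambda_{\mathsf P}=o(R),\qquad (n/R)^{1/4}\,\frac{\ln R}{\ln n}\to\infty . \tag{2}
$$

Besides standard probabilistic inequalities, we use two published results.

**(F1)** (Braverman and Mossel [9].) Fix $\theta<1/2$, and compare every pair of $a$ items once. A polynomial-time algorithm returns, except with probability $O(a^{-8})$, a ranking within Chebyshev distance $O(\ln a)$ of the true one.

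**(F2)** (Finner [13].) Suppose that events $E_1,\dots,E_k$ are determined by independent random variables, each of which affects at most two of the events. Then $P(\bigcap_iE_i)\le\prod_iP(E_i)^{1/2}$.

## III. Non-asymptotic Bounds

The results of this section hold for an arbitrary design. We begin with the probability that a given pair is unresolved.

**Lemma 1.** *Let $\theta=0$. Let $u\ne v$ be non-adjacent items with $d_u$ and $d_v$ distinct neighbors, of which $c_{uv}$ are common. Put $e_u=d_u+2$ and $e_v=d_v+2$. Then*

$$
P\big(x_u<x_v\text{ and }\{u,v\}\text{ is unresolved}\big)\ge\frac1{e_u}+\frac1{e_v}-\frac{c_{uv}+2}{e_ue_v}.
$$

*Proof:* With probability $1/e_u$, we have $x_u<x_v$ and no neighbor of $u$ lies between them. The pair is then unresolved.

Next, let $k$ be one of the $d_u-c_{uv}$ neighbors of $u$ that are not adjacent to $v$. Suppose that $x_u<x_k<x_v$, that no neighbor of $u$ lies in $(x_u,x_k)$, and that no neighbor of $v$ lies in $(x_k,x_v)$. The last interior vertex of an increasing path from $u$ to $v$ would be a neighbor of $v$ in $[x_k,x_v)$, so the pair is again unresolved. With $c=c_{uv}$, this event has probability

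$$
\iint_{s,t\ge0,\ s+t\le1}(1-s-t)^{c+1}(1-s)^{d_u-c-1}(1-t)^{d_v-c}\,ds\,dt .
$$

Substituting $t=(1-s)y$ and using $1-t\ge1-y$ bounds it from below by

$$
\int_0^1(1-s)^{d_u+1}ds\int_0^1(1-y)^{d_v+1}dy=\frac1{e_ue_v}.
$$

All these events are disjoint, and adding their probabilities proves the lemma. ∎

For the Chebyshev metric, we look for items that can be moved far without decreasing the likelihood. Fix $0<L\le1/4$. Let $I_v=(x_v,x_v+L)$, and let $j_v$ be the number of edges from $v$ to items with values in $I_v$. Call $v$ *movable* if $x_v\le1-L$ and at least $j_v/2$ of these edges give wrong answers. Let $N$ be the number of movable items.

**Lemma 2.** *Let $D\ge0$, and let $\mathcal E$ be the event that every open subinterval of $[0,1]$ of length $L$ contains at least $2D+2$ values. For every decoder and every $k>0$,*

$$
P(\mathsf d_{\mathsf C}(\pi,\sigma)\le D)\le P(\mathcal E^c)+P(N<k)+1/k .
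$$

*Given the values, items are movable independently. If $x_v\le1-L$, the conditional probability for $v$ is $z^{j_v}$ when $\theta=0$, and at least $\theta z^{j_v}/(j_v+1)$ otherwise.*

*Proof:* Let $\mathcal S=\mathcal E\cap\{\mathsf d_{\mathsf C}(\pi,\sigma)\le D\}$. On the part of $\mathcal S$ where $v$ is movable, add $L$ to $x_v$ and keep the answers. This translation does not increase the number of wrong answers, so its image has at least the probability of its domain.

The output $\sigma$ is unchanged. In the image, $v$ is displaced by at least $D+2$, and every other item by at most $D+1$. The images for different $v$ are therefore disjoint. Hence $E[N\mathbf 1_{\mathcal S}]\le1$, which gives the inequality.

Independence holds because each edge matters only to its lower endpoint. The case $\theta=0$ is immediate. For $\theta>0$ and even $j$, exactly half of $j$ answers are wrong with probability $\binom j{j/2}(z/2)^j\ge z^j/(j+1)$. For odd $j$, require the first answer and half of the others to be wrong. ∎

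The next lemma will show that movable items exist even when neighborhoods overlap heavily. Call an item *heavy* if its degree exceeds a threshold $\Delta$, and *light* otherwise. Condition on the values of the heavy items, and fix $0\le\zeta<1$. For light $v$, put

$$
X_v=\mathbf 1[x_v\le1-L]\,\zeta^{j_v},\qquad X=\sum_{v\text{ light}}X_v .
$$

Let $J_v(x)$ count the edges from $v$ to heavy items with values in $(x,x+L)$, and let $m_{uv}$ be the number of edges between $u$ and $v$. Then

$$
EX_v=q_v\int_0^{1-L}\zeta^{J_v(x)}dx,\qquad q_v=\prod_{u\text{ light}}\big(1-L(1-\zeta^{m_{uv}})\big). \tag{3}
$$

**Lemma 3.** *Let $\mu=EX$, with expectations conditional on the heavy values. For every $\xi>0$,*

$$
EX^2\le\frac{e^{2\xi}}{(1-L)^2}\,\mu^2+\Big(1+\frac{3\Delta^2L^2}{\xi}\Big)\mu .
$$

*Proof:* The diagonal terms contribute at most $\mu$. For $u\ne v$, discard from $X_uX_v$ the factors due to edges between $u$ and $v$, and condition on $x_u,x_v\le1-L$.

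Consider a third light item $k$, and put $a=1-\zeta^{m_{uk}}$ and $b=1-\zeta^{m_{vk}}$. Its factor in the expectation is

$$
1-aL-bL+ab|I_u\cap I_v|\le(1-aL)(1-bL)\,e^{2ab|I_u\cap I_v|}.
$$

If $u$ and $v$ have $c_{uv}$ common light neighbors, it follows that

$$
E[X_uX_v\mid x_u,x_v]\le\zeta^{J_u(x_u)}\zeta^{J_v(x_v)}\,\frac{q_uq_v}{(1-L)^2}\,e^{2c_{uv}|I_u\cap I_v|}.
$$

Thus the cases in which $c_{uv}L\le\xi$ or $I_u\cap I_v=\emptyset$ contribute at most the first term of the bound.

For each $v$ we have $\sum_uc_{uv}\le\Delta^2$, so at most $\Delta^2L/\xi$ items $u$ satisfy $c_{uv}L>\xi$. For each of them, use $X_u\le1$. The event $|x_u-x_v|<L$ then contributes at most $2L\,EX_v/(1-L)\le3L\,EX_v$. Summing over $u$ and $v$ completes the proof. ∎

## IV. Unresolved Pairs and the Kendall $\tau$-Metric

Throughout this section $\theta=0$, so we may assume that designs have no repeated edges.

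### A. Non-asymptotic Results

The upper bound below is the familiar partition by pivots. The lower bound shows that no design does appreciably better.

**Theorem 4.** *For all $n$ and $m=Rn$,*

$$
\frac{(n-5\sqrt m-2)^3}{m+2n}\le U(n,m)\le\frac{n^2}{\lfloor R\rfloor+2}.
$$

*Proof:* For the upper bound we may assume $k=\lfloor R\rfloor<n$. Compare $k$ pivots with all items. A pair of non-pivots is unresolved exactly when no pivot separates it, which has probability $2/(k+2)$.

For the lower bound, assume $n>5\sqrt m+2$ and take $\Delta=\sqrt m$. The set $V$ of light items has size $n'\ge n-2\sqrt m$. Suppose that $v\in V$ has $h_v$ heavy neighbors and $g_v$ light neighbors. Put

$$
e_v=h_v+g_v+2,\qquad t_v=\frac{h_v+2}{e_v},\qquad T=\sum_{v\in V}\frac1{e_v},\qquad W=\sum_{v\in V}(2-t_v).
$$

We sum Lemma 1 over ordered non-adjacent pairs in $V$. The positive terms total at least $2T(n'-1-\Delta)$. The negative terms total at most $2T^2+\sum_ky_k^2$, where $y_k$ is the sum of $1/e_u$ over the light neighbors $u$ of $k$. Since $y_k\le T$,

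$$
2T^2+\sum_{k\notin V}y_k^2\le T\sum_{v\in V}t_v .
$$

By the Cauchy–Schwarz inequality,

$$
\sum_{k\in V}y_k^2\le\Delta\sum_{u\in V}\frac{g_u}{e_u^2}\le\Delta T .
$$

The expected number of unresolved pairs is therefore at least

$$
T(W-3\Delta-2)\ge TW\Big(1-\frac{3\Delta+2}{n'}\Big), \tag{4}
$$

where we used $W\ge n'$.

Counting edges gives

$$
\sum_{v\in V}\frac{e_v(1+t_v)}2=\sum_{v\in V}\Big(h_v+\frac{g_v}2+2\Big)\le m+2n .
$$

Since $(2-t)(1+t)\ge2$ on $[0,1]$, Hölder's inequality yields

$$
TW(m+2n)\ge\left(\sum_{v\in V}\Big(\frac{(2-t_v)(1+t_v)}2\Big)^{1/3}\right)^3\ge n'^3 .
$$

Substituting this in (4) proves the theorem. ∎

### B. Asymptotic Results

**Corollary 5.** *Let $R=o(n)$. If $R$ is an integer or $R\to\infty$, then $U(n,m)\sim n^2/(R+2)$ and*

$$
(1-o(1))\frac{n^2}{8R+4}\le D_{\mathsf K}(n,m)\le(1+o(1))\frac{n^2}{2R+4}.
$$

*Proof:* The first claim follows from Theorem 4. In the pivot design, ordering each bucket arbitrarily inverts half of the unresolved pairs on average. This gives the upper bound.

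For non-adjacent $u$ and $v$, with probability at least $2/(d_u+d_v+2)$ no neighbor of either lies between them. Exchanging their values preserves this event and all answers. Any decoder thus inverts the pair with probability at least $1/(d_u+d_v+2)$. There are $(1-o(1))n^2/2$ such pairs, and the sum of $d_u+d_v+2$ over them is at most $n^2(2R+1)$. The Cauchy–Schwarz inequality gives the lower bound. ∎

**Corollary 6.** *The least expected number of comparisons made by an always correct algorithm that sorts a uniform permutation in two rounds is $(2+o(1))n^{3/2}$.*

*Proof:* The second round must compare every pair left unresolved by the first. Indeed, such a pair is consecutive in some consistent order, and no other comparison detects its exchange. Comparing these pairs also suffices, so the optimum is $\min_m(m+U(n,m))$.

Taking $R=\lceil\sqrt n\rceil$ gives the upper bound. For $m\le2n^{3/2}$, Theorem 4 gives

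$$
m+U(n,m)\ge m+\frac{(1-o(1))n^3}{m+2n}\ge(2-o(1))n^{3/2},
$$

and for larger $m$ the lower bound is trivial. ∎

## V. The Chebyshev Metric

We now allow any fixed $\theta\in[0,1/2)$ and assume (1). We first prove a lower bound for all designs, and then give two constructions that together attain it.

### A. Bounds

We need a dual description of $\Lambda_{\mathsf P}$. Let $\varphi(s)=1-s+s\ln s$ and, for $\theta>0$, let $\chi=\ln(1/z)$.

**Lemma 7.** *If $\theta>0$, there is an $s\in[0,1]$ such that $\Lambda_{\mathsf P}\varphi(s)\le\ln R$ and $\Lambda_{\mathsf P}(\varphi(s)+\chi s)\le\ln n$.*

*Proof:* On $[0,1]^2$, the function

$$
\Phi(s,\rho)=\Lambda_{\mathsf P}(\varphi(s)+\rho\chi s)-\rho\ln n-(1-\rho)\ln R
$$

is convex in $s$ and affine in $\rho$. At $s=z^\rho$ we have $\varphi(s)+\rho\chi s=1-z^\rho$, so $\min_s\Phi(s,\rho)\le0$ for every $\rho$. By the minimax theorem, some $s$ satisfies both $\Phi(s,0)\le0$ and $\Phi(s,1)\le0$. ∎

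**Theorem 8.** *Assume (1). For every $\varepsilon>0$ and every sequence of schemes,*

$$
P\big(\mathsf d_{\mathsf C}(\pi,\sigma)\le(1-\varepsilon)\min\{D_{\mathsf P},D_{\mathsf S}\}\big)\to0 .
$$

*If $R/\ln n\to\infty$ and the designs have maximum degree $O(R)$, the minimum may be replaced by $D_{\mathsf S}$.*

*Proof:* We prove the claims with $2\varepsilon$ in place of $\varepsilon$, for $\varepsilon<1/2$. Let $\Lambda=\min\{\Lambda_{\mathsf P},\Lambda_{\mathsf S}\}$, and set

$$
L=\frac{(1-\varepsilon)\Lambda}R,\quad \eta=\frac\varepsilon{10},\quad \Delta=\frac{8R}\eta,\quad \zeta=z^{1+\eta},\quad \kappa=(1+\eta)(1-\varepsilon).
$$

By (2), $L\to0$ and $nL/\ln n\to\infty$. Passing to a subsequence, we may assume that $\ln R/\ln n$ tends to a limit $\alpha$.

*Step 1: Many items have at most about the average budget.* Suppose that a light item $v$ has $h_v$ edges to heavy items and $g_v$ edges to light items. Then $\sum_v(h_v+g_v/2)\le m$, and at most $\eta n/4$ items are heavy. Hence the set $V_0$ of light items with $h_v+g_v/2\le(1+\eta)R$ has size at least $\eta n/4$.

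Fix $v\in V_0$ and put $t=h_v/((1+\eta)R)\in[0,1]$. All estimates below are uniform in $v$. We have

$$
A:=h_vL\le t\kappa\Lambda_{\mathsf P},\qquad g_vL\le2(1-t)\kappa\Lambda_{\mathsf S}.
$$

Since $1-\zeta^k\le k(1+\eta)(1-z)$ for integers $k\ge0$, the product in (3) satisfies

$$
q_v\ge n^{-(1-t)\kappa(1+\eta)-o(1)}. \tag{5}
$$

*Step 2: A fixed interval may contain few heavy neighbors.* We claim that there is an integer $i\ge0$ for which $P_v=P(J_v(0)\le i)$ satisfies

$$
P_v/L\to\infty,\qquad P_v\zeta^i\ge n^{-t\kappa(1+\eta)^2-o(1)}. \tag{6}
$$

If $\theta=0$, take $i=0$. Then $P_v\ge(1-L)^{h_v}\ge R^{-t\kappa(1+o(1))}$. Since $L\le(\ln R)/R$, $\kappa<1$, and $R\le n$, we obtain (6).

If $\theta>0$ and $\alpha=0$, small fixed values of $\rho$ show that $\Lambda_{\mathsf P}\le(1+o(1))(\ln n)/\chi$. Take $i=\lfloor(1+\eta)A\rfloor$. Markov's inequality gives $P_v\ge\eta/(1+\eta)$, and $\zeta^i\ge e^{-(1+\eta)^2\chi A}$. Again (6) follows.

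If $\theta>0$ and $\alpha>0$, take $i=\lfloor sA\rfloor$ with $s$ from Lemma 7. Add dummy neighbors of multiplicity zero until $v$ has exactly $h_v$ distinct heavy neighbors. Given that exactly $i$ of them fall in the interval, $J_v(0)$ has mean $i$. It is then at most $i$ with probability at least $1/(i+1)$. As $A=O(\ln n)$ and $L\to0$, Stirling's formula gives

$$
P_v\ge\frac1{i+1}\binom{h_v}iL^i(1-L)^{h_v-i}\ge e^{-A\varphi(s)}n^{-o(1)}.
$$

The first inequality of Lemma 7 yields $P_v/L\ge R^{1-\kappa}n^{-o(1)}\to\infty$. The second yields $P_v\zeta^i\ge n^{-t\kappa(1+\eta)-o(1)}$. This proves (6).

*Step 3: Such intervals do occur.* Let $\Omega_v=\{x\in[0,1-L]:J_v(x)\le i\}$. Its expected length is $(1-L)P_v$.

When $|x-x'|\ge L$, the events $x\in\Omega_v$ and $x'\in\Omega_v$ are negatively correlated. Indeed, the first is decreasing in the set of heavy items that fall in $(x,x+L)$, while the conditional probability of the second is increasing in that set. Harris's inequality therefore applies.

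It follows that $\operatorname{Var}|\Omega_v|\le2LP_v$. By (6), $|\Omega_v|\ge P_v/2$ with probability $1-o(1)$. By Markov's inequality, with probability $1-o(1)$ this holds for at least half of $V_0$. Since $\kappa(1+\eta)^2\le1-\varepsilon/2$, equations (3), (5), and (6) then give

$$
\mu\ge n^{\varepsilon/2-o(1)}.
$$

*Step 4: Many items are movable.* Apply Lemma 3 with $\xi=1/\ln n$. Since $\Delta L=O(\ln n)$, we get $EX^2\le(1+o(1))\mu^2$ on the event just described. Thus $X\to\infty$ in probability.

By Lemma 2, given the values, $N$ is a sum of independent indicators whose mean is at least a positive constant times $X$. Hence $N\to\infty$ in probability.

Take $D=(1-2\varepsilon)n\Lambda/(2R)$. Since $nL/\ln n\to\infty$, Chernoff's bound gives $P(\mathcal E)\to1$. Lemma 2 now proves the first claim.

For the second claim, take $\Lambda=\Lambda_{\mathsf S}$ and enlarge $\Delta$ by a constant factor so that no item is heavy. Then $t=0$, and (6) holds with $i=0$ and $P_v=1$. The rest of the proof is unchanged. ∎

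### B. Constructions

Both constructions locate items by comparing them with references whose positions are roughly known. We describe this common step first.

Fix an integer $w\ge8$. The items are divided, in their true order, into consecutive *cells* $1,\dots,M$, and $c(v)$ denotes the unknown cell of $v$. For each *label* $j\in[M]$ there are $B$ *references*, known to the decoder. A reference $u$ is *faulty* if its label differs from $c(u)$ by more than one.

To avoid boundary cases, each label $1-w,\dots,0$ receives $B$ virtual references below all items. Each label $M+1,\dots,M+w$ receives $B$ virtual references above all items. The decoder simulates their noisy comparisons at no cost.

An item $v$ is compared with each reference other than itself independently with probability $p$. Put $\nu=pB$. Let $Y(j)$ be the number of references of label $j$ reported below $v$, minus the number reported above $v$. For $-w\le j\le M+w$, let $F(j)=\sum_{k\le j}Y(k)$. The estimate $\hat c(v)$ is the least $i\in[M-1]$ such that

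$$
\max_{j\le i-w}F(j)\ge\max_{j\ge i+w}F(j), \tag{7}
$$

and is $M$ if there is no such $i$. Balancing the likelihood at the two ends of a window follows an idea of Huber [14].

We call $v$ *accurate* if $|\hat c(v)-c(v)|\le3$. We say that $v$ *fails on a run of length $t$* if $Y$ has a non-positive sum over the $t$ labels ending at $c(v)-2$, or a non-negative sum over the $t$ labels starting at $c(v)+2$.

**Lemma 9.** *(a) If $|\hat c(v)-c(v)|\ge w+2+k$ for an integer $k\ge0$, then $v$ fails on a run of length at least $2w+k$.*

*(b) If each label has at most $B/w$ faulty references and $\nu$ is large enough, then $v$ is inaccurate with probability at most $e^{-\gamma\nu}$, where $\gamma=\gamma(w,\theta)>0$.*

*Proof:* Write $c=c(v)$, and note that (7) is monotone in $i$.

If $\hat c(v)\le c-w-2-k$, then (7) holds at $i=c-w-2-k$. Hence $F(j)\ge F(c-2)$ for some $j\le c-2-2w-k$. If $\hat c(v)\ge c+w+2+k$, then (7) fails at $i=c+w+1+k$. Hence $F(j)>F(c+1)$ for some $j\ge c+1+2w+k$. This proves (a).

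If $\hat c(v)\le c-4$, then (7) holds at $i=c-4$. So for some $t\ge w+2$, the sum of $Y$ over the $t$ labels ending at $c-2$ and the next $w-2$ labels is non-positive. This is a sum of independent terms bounded by one. Its variance is at most $(t+w)\nu$, and its mean is at least

$$
(1-2\theta)\nu\big(t(1-2/w)-(w-2)\big)\ge(1-2\theta)\nu\,\frac t{w+2}.
$$

Bernstein's inequality bounds the probability by $e^{-\gamma't\nu}$, with $\gamma'=\gamma'(w,\theta)>0$. We sum over $t$. The case $\hat c(v)\ge c+4$ is symmetric, using $i=c+3$. ∎

The next lemma converts estimated cells into a permutation. When most items are accurate, the conversion does not double the error.

**Lemma 10.** *Suppose that every cell has at most $Q$ items. Let $\sigma$ order the items by $\hat c$, and let $r=\max_v|\hat c(v)-c(v)|$. Then $\mathsf d_{\mathsf C}(\pi,\sigma)\le(2r+1)Q$. If $r\le w+1$ and each cell has at most $Q/w$ inaccurate items, then for every $v$,*

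$$
|\sigma(v)-\pi(v)|\le\big(|\hat c(v)-c(v)|+7\big)Q .
$$

*Proof:* The difference $\sigma(v)-\pi(v)$ is at most the number of items $u$ with $c(u)\ge c(v)$ and $\hat c(u)\le\hat c(v)$. These items lie in at most $2r+1$ cells, and the accurate ones lie in at most $|\hat c(v)-c(v)|+4$ cells. Under the additional assumptions, at most $(2w+3)Q/w\le3Q$ of them are inaccurate. The bound on $\pi(v)-\sigma(v)$ is symmetric. ∎

**Construction 1 (shared pivots).** Fix integers $w\ge8$ and $K$. Set

$$
R'=\Big(1-\frac1w\Big)R,\qquad M=\Big\lfloor\frac{2wR'}{(1+1/w)\Lambda_{\mathsf P}}\Big\rfloor,\qquad B=\Big\lceil\frac{n^{1/4}R^{3/4}}M\Big\rceil .
$$

1. Choose $a=MB$ references at random and compare all pairs of them.
2. Assign each other item to one of $K$ groups at random.
3. For each group, select each reference as a pivot independently with probability $p=R'/a$. Compare every member of the group with all its pivots.

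If this requires more than $m$ comparisons, make none and output any permutation. Otherwise, rank the references by (F1) and label them in consecutive blocks of $B$. Take the label of a reference as its estimate $\hat c$, use (7) for the other items, and order all items by $\hat c$.

**Lemma 11.** *Assume (1), and let $0<\varepsilon<1$. For suitable $w$ and $K$, the output of Construction 1 has the following properties.*

*(a) With $d=\mathsf d_{\mathsf C}(\pi,\sigma)$, we have $E\big[d\,\mathbf 1[d>(1+\varepsilon)D_{\mathsf P}]\big]=o(D_{\mathsf P})$.*

*(b) With probability $1-o(1)$, for every $s$, any $s$ consecutive positions of $\sigma$ hold at most $\varepsilon(s+D_{\mathsf P})$ items displaced by more than $\varepsilon D_{\mathsf P}$.*

*Proof:* By (2), $M\to\infty$ and $B/\ln n\to\infty$. Also $M\le R$ for large $n$. Since $a\sim n^{1/4}R^{3/4}$, we have $p\to0$ and $a^2=o(m)$. The budget is exceeded with probability $e^{-\Omega(R)}$, which contributes $o(D_{\mathsf P})$ to the expected distortion.

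Let cell $j<M$ end at the $(jB)$-th reference in the true order. By (F1) and Chernoff's bound, the following hold except with probability $O(n^{-2})$, for some $Q\sim n/M$. No reference is faulty, every cell has between $Q/2$ and $Q$ items, and every group has at most $2Q/K$ items in each cell. Condition on references, labels, and groups with these properties. Note that

$$
Q\sim\frac{w+1}{w-1}\cdot\frac{D_{\mathsf P}}w,\qquad 2w\nu\ge\Big(1+\frac1w\Big)\Lambda_{\mathsf P}.
$$

Choose $\rho\in(0,1]$, depending on $n$, such that

$$
W:=\rho\ln n+(1-\rho)\ln R\le\Big(1+\frac1{2w}\Big)\Lambda_{\mathsf P}(1-z^\rho),
$$

and put $\beta=e^{-\nu(1-z^\rho)}$. Since $W\ge\ln R\to\infty$, both $\beta$ and $e^W\beta^{2w}$ tend to zero.

Fix a group, a cell, and one of the two runs of length $t$ for that cell. If the run contains $J$ pivots of the group, Chernoff's bound shows that each member in the cell fails on it with probability at most $z^J$. We use the inequality $\min\{1,y\}\le y^\rho$, as in Gallager's bound [15]. The probability that some member fails is at most

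$$
E\min\{1,Qz^J\}\le Q^\rho Ez^{\rho J}\le Q^\rho\beta^t .
$$

Since $MQ^\rho\le2e^W$, Lemma 9(a) gives, uniformly in $k\ge0$,

$$
P(r\ge w+2+k)\le2KMQ^\rho\sum_{t\ge2w+k}\beta^t=o(1)\,\beta^k. \tag{8}
$$

Next, call a group *poor* in a cell if more than $Q/(2wK)$ of its items there are inaccurate. As $\nu\ge(\ln R)/(2w)$, Lemma 9(b) and Markov's inequality bound the probability of this by $4wR^{-\gamma/(2w)}$. These events are independent for different groups. If $K>8w^2/\gamma$, the probability that at least $K/(4w)$ groups are poor in a given cell is at most

$$
2^K\big(4wR^{-\gamma/(2w)}\big)^{K/(4w)}=o(1/R).
$$

Thus, with probability $1-o(1)$, every cell has at most $Q/w$ inaccurate items and $r\le w+1$. Lemma 10 then gives $d\le(w+8)Q$, which is at most $(1+\varepsilon)D_{\mathsf P}$ for large $w$.

In any case $d\le(2r+1)Q$, and $Er^2=O(1)$ by (8). By the Cauchy–Schwarz inequality, the exceptional event contributes $o(Q)$ to $Ed$. This proves (a).

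On the same event of probability $1-o(1)$, accurate items are displaced by at most $10Q$. The items in $s$ consecutive positions come from at most $2s/Q+O(w)$ cells, so at most $2s/w+O(Q)$ of them are inaccurate. The implied constants are absolute and $Q=O(D_{\mathsf P}/w)$. This proves (b) for large $w$. ∎

The second construction spends a small part of the budget on a preliminary ranking, which lets every item serve as a reference. All its comparisons are still chosen in advance.

**Construction 2 (sampling).** Fix $w\ge8$ and $0<\varepsilon_0<1$. Set

$$
p=\frac{2(1-2/w)R}n,\qquad B=\Big\lceil\Big(1+\frac4w\Big)\frac{D_{\mathsf S}}w\Big\rceil,\qquad M=\lceil n/B\rceil .
$$

1. Apply Construction 1 with $\lfloor m/w\rfloor$ comparisons and the parameters that Lemma 11 provides for $\varepsilon_0$. Call its output $\sigma_0$.
2. Independently, select each pair for comparison with probability $p$. If the budget would be exceeded, omit these comparisons and output $\sigma_0$.
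3. Give item $u$ the label $\lceil\sigma_0(u)/B\rceil$, and complete the last label with virtual references above all items. Order the items by the estimates (7) to obtain $\sigma$.
4. Output $\sigma$ if $\mathsf d_{\mathsf C}(\sigma,\sigma_0)\le8wD_{\mathsf S}$, and output $\sigma_0$ otherwise.

**Lemma 12.** *Assume (1) and $\theta>0$. For every $\varepsilon>0$, Construction 2 with suitable $w$ and $\varepsilon_0$ has expected distortion at most $(1+\varepsilon+o(1))D_{\mathsf S}$.*

*Proof:* The budget is respected with probability $1-o(1)$. Define the cells by $c(v)=\lceil\pi(v)/B\rceil$. Let $D_0$ be the value of $D_{\mathsf P}$ for the reduced budget. For large $n$ we have $D_0\le3wD_{\mathsf S}\le3w^2B$.

Define $\lambda$ by $e^\lambda=\sqrt{(1-\theta)/\theta}$, and put

$$
\delta=\frac{(1-z)e^{-\lambda}}{2w+2},\qquad \varepsilon_0=\frac{\delta}{1+3w^2}.
$$

By Lemma 11, with probability $1-o(1)$ we have $\mathsf d_{\mathsf C}(\pi,\sigma_0)\le2D_0$ and each label has at most $\delta B$ faulty references. Condition on such $\pi$ and $\sigma_0$.

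Write an answer as $y=\pm1$, as in the definition of $Y$. Then $Ee^{-\lambda y}=z$ for a reference below $v$, and $Ee^{-\lambda y}\le e^\lambda$ for any reference. Hence, for $j\le c(v)-2$,

$$
Ee^{-\lambda Y(j)}\le\beta:=\exp\big(-\nu(1-z-\delta e^\lambda)\big).
$$

The same bound holds for $Ee^{\lambda Y(j)}$ when $j\ge c(v)+2$. Our parameters satisfy $2w\nu(1-z)\ge(1+1/w)\ln n$, and so $\beta^{2w}\le n^{-1-1/(2w)}$. Lemma 9(a) gives

$$
P(r\ge w+2)\le2n\sum_{t\ge2w}\beta^t=o(1).
$$

Each pair affects the estimates of only two items. By (F2) and Lemma 9(b), a given cell has at least $B/w$ inaccurate items with probability at most $2^Be^{-\gamma\nu B/(2w)}$. This is $o(1/n)$, because $\nu\to\infty$ and $B/\ln n\to\infty$.

By Lemma 10, with probability $1-o(1)$,

$$
\mathsf d_{\mathsf C}(\pi,\sigma)\le(w+8)B=(1+O(1/w))D_{\mathsf S},
$$

and in that case $\sigma$ is the output. The output is always within $8wD_{\mathsf S}$ of $\sigma_0$. Lemma 11(a) therefore shows that the exceptional event contributes $o(D_{\mathsf S})$ to the expectation. Taking $w$ large completes the proof. ∎

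The following theorem combines the bounds and the constructions.

**Theorem 13.** *Fix $\theta\in[0,1/2)$. Suppose that $R\to\infty$ and $R=o(n)$, and that $R/\ln n\to\infty$ if $\theta>0$. Then*

$$
D_{\mathsf C}(n,m)\sim\frac n{2R}\min\{\Lambda_{\mathsf S},\Lambda_{\mathsf P}\}.
$$

*In particular, for $\theta=0$,*

$$
D_{\mathsf C}(n,m)\sim\frac{n^2}{2m}\min\Big\{\frac12\ln n,\ \ln\frac mn\Big\}.
$$

*Proof:* Theorem 8 gives the lower bound. Lemma 11 gives the upper bound $(1+o(1))D_{\mathsf P}$, and Lemma 12 gives $(1+o(1))D_{\mathsf S}$ when $\theta>0$.

When $\theta=0$, the latter bound is needed only for $R\ge\sqrt n$. There the decoder may flip each answer with a small fixed probability $\theta'$ and apply Lemma 12. Letting $\theta'\to0$ completes the proof. ∎

Theorem 13 also tells us which design to use. Let $z^*=0.2031\ldots$ be the root in $(0,1)$ of $\ln(1/z)=2(1-z)$, and let $\theta^*=0.0104\ldots$ be the corresponding error probability.

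For $\theta\ge\theta^*$ we have $\Lambda_{\mathsf P}\ge(\ln n)/\ln(1/z)\ge\Lambda_{\mathsf S}$. Sampling is then asymptotically optimal throughout the range (1).

For $\theta<\theta^*$ and $R=n^\alpha$, the ratio $\Lambda_{\mathsf P}/\Lambda_{\mathsf S}$ is a continuous, concave, nondecreasing function of $\alpha$. It is below one at $\alpha=0$ and equals two at $\alpha=1$. There is thus a single exponent $\alpha^*(\theta)$ below which pivots are optimal and above which sampling is optimal, with $\alpha^*(0)=1/2$.

Below this exponent, the second part of Theorem 8 shows that every design of maximum degree $O(R)$ is suboptimal. This includes a typical uniformly sampled design. For $\theta=0$ and $R/\ln n\to\infty$, such designs lose a factor of at least $(1-o(1))\ln n/(2\ln R)$, which is unbounded when $R=n^{o(1)}$.

## References

[1] F. Farnoud, M. Schwartz, and J. Bruck, "Rate-distortion for ranking with incomplete information," arXiv:1401.3093, 2014.

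[2] D. Wang, A. Mazumdar, and G. W. Wornell, "Compression in the space of permutations," *IEEE Trans. Inf. Theory*, vol. 61, 2015.

[3] J. Giesen, E. Schuberth, and M. Stojaković, "Approximate sorting," in *Proc. LATIN*, 2006.

[4] R. Häggkvist and P. Hell, "Parallel sorting with constant time for comparisons," *SIAM J. Comput.*, vol. 10, 1981.

[5] B. Bollobás and M. Rosenfeld, "Sorting in one round," *Israel J. Math.*, vol. 38, 1981.

[6] N. Alon and Y. Azar, "Sorting, approximate sorting, and searching in rounds," *SIAM J. Discrete Math.*, vol. 1, 1988.

[7] N. Alon, Y. Azar, and U. Vishkin, "Tight complexity bounds for parallel comparison sorting," in *Proc. FOCS*, 1986.

[8] N. Alon and Y. Azar, "The average complexity of deterministic and randomized parallel comparison-sorting algorithms," *SIAM J. Comput.*, vol. 17, 1988.

[9] M. Braverman and E. Mossel, "Noisy sorting without resampling," in *Proc. SODA*, 2008.

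[10] B. Geissmann, S. Leucci, C.-H. Liu, and P. Penna, "Sorting with recurrent comparison errors," in *Proc. ISAAC*, 2017.

[11] C. Mao, J. Weed, and P. Rigollet, "Minimax rates and efficient algorithms for noisy sorting," in *Proc. ALT*, 2018.

[12] A. Pananjady, C. Mao, V. Muthukumar, M. J. Wainwright, and T. A. Courtade, "Worst-case versus average-case design for estimation from partial pairwise comparisons," *Ann. Statist.*, vol. 48, 2020.

[13] H. Finner, "A generalization of Hölder's inequality and some probability inequalities," *Ann. Probab.*, vol. 20, 1992.

[14] P. J. Huber, "Robust confidence limits," *Z. Wahrscheinlichkeitstheorie verw. Geb.*, vol. 10, 1968.

[15] R. G. Gallager, "A simple derivation of the coding theorem and some applications," *IEEE Trans. Inf. Theory*, vol. 11, 1965.
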